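# On the Size of Linear Recurrence Formulas for the Naive Bayes Stochastic Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Model selection by stochastic complexity requires a normalizing sum over all data sets of size $n$. For one multinomial variable this sum obeys a three-term recurrence over the number of values. For Naive Bayes models, Mononen and Myllymäki conjectured a much longer recurrence, of order $n+1$. In this paper we study how far it can be shortened. Consider homogeneous linear recurrences over the number of classes, at fixed $n$, with $r+1$ terms and polynomial coefficients of degree at most $d$. One exists whenever $r(d+1)>n$. We prove that $r(d+1)\ge(1-o(1))n$ is necessary for every model with at least two predictors, each having between $2$ and $\sqrt n$ values. This holds even if the recurrence is chosen separately for each $n$ and each model. For recurrences with consecutive terms over the values of one predictor, we prove $r(d+1)>n/50$ for large $n$, in every fixed model with three classes and at least two other non-constant predictors.

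## 1. Introduction

In Minimum Description Length inference, the *stochastic complexity* of a data set is its code length under the normalized maximum likelihood distribution [12, 13]. The hard part of computing it is the normalizing sum

$$\sum_{\mathbf y^n}P(\mathbf y^n\mid\hat\theta(\mathbf y^n),\mathcal M),$$

which runs over all data sets with $n$ rows. For a multinomial variable with $K$ values we denote this sum by $\mathcal C(K,n)$. Kontkanen and Myllymäki [6] proved that

$$(K-2)\,\mathcal C(K,n)=(K-2)\,\mathcal C(K-1,n)+n\,\mathcal C(K-2,n).\tag{1}$$

A linear-time recursion is also known for sequences in which every value occurs [10].

A Naive Bayes model has a class variable with $L$ values and $m$ predictors with $K_1,\dots,K_m$ values. Its normalizing sum is [8]

$$\mathcal C_{NB}(L,K_1,\dots,K_m,n)=\frac{n!}{n^n}[z^n]F(z)^L,\tag{2}$$

where

$$F(z)=\sum_{h\ge0}a_hz^h,\qquad a_0=1,\qquad a_h=\frac{h^h}{h!}\prod_{i=1}^m\mathcal C(K_i,h).\tag{3}$$

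Mononen and Myllymäki [9] conjectured that

$$(\nabla_L)^{n+1}\mathcal C_{NB}=0\quad\text{and}\quad(\nabla_{K_i})^{n+1}\mathcal C_{NB}=0,\tag{4}$$

where $\nabla$ is the backward difference. They noted that such a formula applies only once the number of values exceeds $n$. One would therefore like something closer to (1).

We say that a sequence $P(L)$ has a *recurrence of type* $(r,d)$ if

$$\sum_{j=0}^r q_j(L)\,P(L+b_j)=0\tag{5}$$

for all large $L$. Here the offsets $b_j$ are distinct integers, and the $q_j$ are complex polynomials of degree at most $d$, not all zero. The recurrence is *consecutive* if $b_j=-j$. General offsets include the skipping recurrences of [9]. Offsets and coefficients may depend arbitrarily on $n$ and on the model. Thus (1) has type $(2,1)$, and (4) has type $(n+1,0)$.

Tradeoffs between $r$ and $d$ are known in computer algebra as order-degree curves. General results such as [3, 4] give upper bounds for them, and [1] also gives a lower bound for algebraic functions. We know of no published lower bound for the Naive Bayes recurrences.

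Our main result is Theorem 5. For models with $m\ge2$ and $2\le K_i\le\sqrt n$, the curve for recurrences over $L$ is asymptotically the hyperbola $r(d+1)=n$. The first formula in (4) is therefore asymptotically optimal. Theorem 6 gives models in which the second is optimal up to a constant factor among consecutive recurrences. We begin with the upper bound and the arithmetic facts behind the lower bounds.

## 2. Normalizing Sums as Polynomials

Write $h^{\underline i}=h(h-1)\cdots(h-i+1)$. Extracting coefficients from the horizontal generating function in [9, Theorem 1] gives the following formula.

**Proposition 1** *For $K\ge2$ and $h\ge1$,*

$$\mathcal C(K,h)=\sum_{i=0}^h\binom{K-2+i}{i}\frac{h^{\underline i}}{h^i}.\tag{6}$$

The right side is a polynomial in $K$, and we use it to define $\mathcal C(K,h)$ for all $K$. We put $\mathcal C(K,0)=1$.

The conjecture (4) follows from the standard device of grouping sequences by their patterns [11]. For the class variable it is also a property of convolution polynomials [5].

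**Theorem 1** *Fix $n\ge1$ and a fully observed Bayesian network with unrestricted probability tables. The normalizing sum is a polynomial of degree $n$, with rational coefficients, in the number $K$ of values of any one node. In particular (4) holds. For any offsets, a recurrence of type $(r,d)$ exists whenever $r(d+1)>n$.*

**Proof 1** The column of the node partitions the rows by equality of values. The maximized likelihood is a positive rational number that depends on this column only through the partition. A partition with $k$ blocks arises from $K^{\underline k}$ columns, and $1\le k\le n$. This proves the first claim. Equation (5) is then a homogeneous system of $n+d+1$ linear equations in $(r+1)(d+1)$ unknowns. It has a nonzero solution when $r(d+1)>n$. □

Consequently, any recurrence (5) for these sums is a polynomial identity, it has $r\ge1$, and its coefficients may be taken rational.

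For a prime $p$, let $v$ be the valuation on $\overline{\mathbb Q}_p$ with $v(p)=1$. A number is *integral* if its valuation is nonnegative, and a bar denotes its reduction to $\overline{\mathbb F}_p$. We call $p$ *admissible* if

$$p\ge5,\qquad p>\max_iK_i,\qquad p(p-1)>n.$$

We always write $n=tp+e$ with $0\le e<p$. For an admissible prime, $t<p$.

**Theorem 2** *Let $m\ge2$, let all $K_i\ge2$, and put $\mu=m-1$. If $p$ is admissible, then $v(a_1)=0$, and for $0\le h<p^2$,*

$$v(a_h)\ge-\lfloor h/p\rfloor\ \text{ if }p\nmid h,\qquad v(a_h)=-\mu j(p-1)\ \text{ if }h=jp.$$

**Proof 2** We have $a_1=\prod K_i$ and $v(h!)=\lfloor h/p\rfloor$. If $p\nmid h$, every term of (6) is integral, for any integer $K$. This gives the inequality.

Let $h=jp$ with $1\le j<p$. For $0\le i\le h$,

$$v\big(h^{\underline i}/h^i\big)=\lceil i/p\rceil-i.\tag{7}$$

This quantity never increases with $i$, and it drops from $i-1$ to $i$ unless $i\equiv1\pmod p$. Also $\binom{K-2+jp}{K-2}\equiv1\pmod p$ for $2\le K<p$. Hence the last term of (6) alone has the least valuation, and $v(\mathcal C(K,jp))=-j(p-1)$. Since $v(h^h/h!)=j(p-1)$, the claim follows. □

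The factor $h^h/h!$ thus cancels the power of $p$ in the denominator of exactly one predictor. The lower bounds come from the powers that remain.

## 3. Recurrence Relations over L

In this section $m\ge2$, all $K_i\ge2$, and $P(L)=n![z^n]F(z)^L$. By (2), $P$ and $\mathcal C_{NB}$ satisfy the same recurrences over $L$.

We first rescale (5), as in the Newton polygon method. By Taylor's formula, the divided difference of $b\mapsto P(L+b)$ at $b_0,\dots,b_j$ is

$$\sum_{s\ge j}\eta_{js}\frac{P^{(s)}(L)}{s!},$$

where $\eta_{js}$ is the complete homogeneous symmetric polynomial of degree $s-j$ in $b_0,\dots,b_j$. So $\eta_{js}$ is an integer and $\eta_{jj}=1$. The divided differences and the values $P(L+b_j)$ are related by an invertible constant matrix. Hence (5) is a relation among the divided differences, with coefficients $u_j(L)$ of degree at most $d$, not all zero.

Now let $\rho\ne0$, and let $\tilde P(x)$ be a constant multiple of $P(x/\rho)$. Then

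$$\sum_{j=0}^r w_j(x)\sum_{s=j}^n\eta_{js}\,\rho^{s-j}\,\frac{\tilde P^{(s)}(x)}{s!}=0,\tag{8}$$

where $w_j(x)=\lambda\rho^ju_j(x/\rho)$. We choose the constant $\lambda$ so that all $w_j$ have integral coefficients and some $\bar w_j$ is nonzero. We will use (8) with two different values of $\rho$.

### 3.1. Recurrences with Few Terms

The first bound combines a congruence of the kind known for Bell polynomials [2] with a classical principle, also used in [1]: the leading coefficient of a differential equation must vanish at every singular point forced by its solutions.

**Theorem 3** *Let $p$ be admissible. If $P$ has a recurrence of type $(r,d)$ with $r\le t$, then $d\ge p-1$. If also $t+e<p$, then $d\ge p$.*

**Proof 3** Choose $\rho$ with $v(\rho)=\sigma=\mu-1/(p-1)>0$, and put $g_h=\rho^{h-1}h!\,a_h$. Theorem 2 gives

$$v(g_1)=0,\qquad v(g_{jp})=(j-1)\sigma,\qquad v(g_h)\ge(h-1)\sigma\ \text{ for }p\nmid h.$$

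Thus $\alpha=\bar g_1$ and $\beta=\bar g_p$ are nonzero, while all other $g_h$ with $1\le h\le n$ reduce to zero.

Expanding $F^L=\sum_k\binom Lk(F-1)^k$ gives a sum over the set partitions $\pi$ of $\{1,\dots,n\}$:

$$\tilde P(x):=\rho^nP(x/\rho)=\sum_\pi\ \prod_{i=0}^{|\pi|-1}(x-i\rho)\prod_{B\in\pi}g_{|B|}.$$

This polynomial has integral coefficients. Only partitions with blocks of sizes $1$ and $p$ survive reduction. By Lucas' theorem, the number of those with $k$ blocks of size $p$ is

$$\binom n{kp}\prod_{i=1}^k\binom{ip-1}{p-1}\equiv\binom tk\pmod p.$$

The reduction of $\tilde P$ is therefore

$$H(x)=\sum_{k=0}^t\binom tk(\alpha x)^{n-kp}(\beta x)^k=(\alpha x)^e(\alpha^px^p+\beta x)^t.$$

The polynomial $\alpha^px^p+\beta x$ has derivative $\beta\neq0$, so its roots are simple. Hence $H$ has $p-1$ nonzero roots of multiplicity $t$, and the root $0$ of multiplicity $t+e$.

Every $\tilde P^{(s)}/s!$ has integral coefficients, and $r\le t<p$. Thus (8) reduces to

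$$\sum_{j=0}^J\bar w_j(x)\,\frac{H^{(j)}(x)}{j!}=0,$$

where $J\le t$ is the largest index with $\bar w_J\ne0$. Consider a root of multiplicity $\nu$ with $t\le\nu<p$. There $H^{(j)}$ vanishes to order exactly $\nu-j$ for $j\le J$. All terms with $j<J$ vanish to order greater than $\nu-J$, so $\bar w_J$ must vanish at this root.

This gives $p-1$ distinct roots of $\bar w_J$, and $p$ roots if $t+e<p$. □

### 3.2. Recurrences of Low Degree

An admissible prime exceeds $\sqrt n$, so Theorem 3 only covers $r<\sqrt n$. For the other half of the curve we exchange order and degree by a formal Laplace transform.

**Theorem 4** *Let $p$ be admissible. If $P$ has a recurrence of type $(r,d)$ with $r\le p-2$ and $e+d<p$, then $r+d(p-1)>n$.*

**Proof 4** Take $\rho=p^\mu$ and work modulo $z^{n+1}$. The series

$$G(z)=\frac{F(\rho z)-1}{\rho}=\sum_{h\ge1}\rho^{h-1}a_hz^h$$

has integral coefficients. Indeed, the valuation of the $h$th coefficient is $\mu(j-1)$ for $h=jp$, and at least $h-1-\lfloor h/p\rfloor$ otherwise. Hence $\bar G=\alpha z+\beta z^p$, with new nonzero constants $\alpha,\beta$. The series

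$$\Lambda=\rho^{-1}\log(1+\rho G)=\sum_{k\ge1}(-\rho)^{k-1}G^k/k$$

has the same reduction, because $k-1>v(k)$ for $k\ge2$. We use (8) with

$$\tilde P(x)=[z^n]F(\rho z)^{x/\rho}=[z^n]\exp(x\Lambda)=\sum_{k=0}^nc_k\frac{x^k}{k!},\qquad c_k=[z^n]\Lambda^k.$$

The $c_k$ are integral, and $\bar c_k=0$ unless $k=n-i(p-1)$ for an integer $i\ge0$. In that case $i<p$ by admissibility, and $k\equiv e+i\pmod p$. With $\gamma=\beta/\alpha^p$ we get

$$\bar c_k=\binom ki\alpha^{k-i}\beta^i=\alpha^n\binom{e+i}i\gamma^i.$$

Therefore $\sum_k\bar c_ky^{-k-1}$ is the principal part at $y=0$ of

$$R(y)=\frac{\alpha^n}{y^{n+1}(1-\gamma y^{p-1})^{e+1}}.$$

Apply the linear map $x^k/k!\mapsto y^{-k-1}$ to (8). Modulo power series in $y$, it turns $d/dx$ into multiplication by $y$, and multiplication by $x$ into $-d/dy$. For $j\le p-2$ and $j<s\le n$ we have

$$v(\rho^{s-j}/s!)\ge s-j-\lfloor s/p\rfloor>0.$$

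This is clear for $s<p$, and for $s\ge p$ it follows from $s-\lfloor s/p\rfloor\ge p-1$. So only the terms with $s=j$ survive reduction. It follows that the rational function

$$S(y)=\sum_{j=0}^r\bar w_j\!\left(-\frac d{dy}\right)\left[\frac{y^j}{j!}R(y)\right]$$

has no pole at $0$.

Let $I=\max_j\deg\bar w_j\le d$. By Leibniz' rule, $S=\sum_{i=0}^IA_i(y)R^{(i)}(y)$ with polynomials $A_i$ of degree at most $r$. The leading one is

$$A_I(y)=(-1)^I\sum_j\big([x^I]\bar w_j\big)\frac{y^j}{j!}\ne0.$$

The polynomial $1-\gamma y^{p-1}$ has $p-1$ simple roots, and $r\le p-2$. Hence $A_I$ is nonzero at one of these roots. There $R^{(I)}$ has a pole of order exactly $e+1+I$, because $(e+1)\cdots(e+I)\not\equiv0\pmod p$. The lower derivatives have poles of lower order, so $S\ne0$.

Thus $(1-\gamma y^{p-1})^{e+1+I}S(y)$ is a nonzero polynomial. Its expansion at infinity shows that its degree is at most $r-n-1+I(p-1)$. This number must be nonnegative, which proves the claim. □

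### 3.3. The Order-Degree Curve

It remains to find a prime of the right size for which the remainder $e$ is small. We use a special case of an equidistribution estimate of Matomäki, Radziwiłł, Shao, Tao and Teräväinen [7, Proposition 1.12(ii) of the arXiv version].

**Proposition 2** *Let $W$ be a fixed smooth function of period $1$. If $X\ge2$, $1\le n\le X^3$, and $\mathcal I\subseteq[X,2X]$ is an interval, then the sum over primes satisfies*

$$\sum_{p\in\mathcal I}W(n/p)=\int_{\mathcal I}W(n/\tau)\frac{d\tau}{\log\tau}+O_W\!\left(\frac X{\log^2X}\right).$$

Fix $0<\delta<1/2$. We claim that for all large $n$ and every integer $1\le D\le\sqrt n$ there is a prime with

$$(1-\delta)\frac nD\le p\le\frac nD\qquad\text{and}\qquad0<e<\delta p.\tag{9}$$

To see this, take $W\ge0$ supported in $(0,\delta)+\mathbb Z$, with integral $1$ over a period. Put $X=n/(2D)$ and $\mathcal I=[(1-\delta)n/D,\,n/D]$. The variable $n/\tau$ ranges over $[D,D/(1-\delta)]\subseteq[D,2D]$. This range contains at least $\lfloor\delta(D-1)\rfloor+1\ge\delta D/2$ intervals $[i,i+\delta]$ with $i$ an integer. The integral is therefore at least

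$$\frac{\delta D}2\cdot\frac n{4D^2}\cdot\frac1{\log 2X}=\frac{\delta X}{4\log2X}.$$

Since $X\ge\sqrt n/2$, this exceeds the error term for large $n$, and (9) follows. We can now prove the main result.

**Theorem 5** *For every $0<\varepsilon<1$ there is an $n_0$ with the following property. Let $n\ge n_0$, $m\ge2$ and $2\le K_1,\dots,K_m\le\sqrt n$. Then every recurrence of type $(r,d)$ for $L\mapsto\mathcal C_{NB}(L,K_1,\dots,K_m,n)$ satisfies*

$$r(d+1)\ge(1-\varepsilon)n.$$

**Proof 5** Put $\delta=\varepsilon/3$ and suppose that $r(d+1)<(1-3\delta)n$. Let $D=\min(r,d+1)$, so that $D<\sqrt{(1-3\delta)n}$. Choose $p$ by (9). Then

$$p>\frac{1-\delta}{\sqrt{1-3\delta}}\sqrt n.$$

The constant exceeds $1$, so $p$ is admissible for large $n$. Moreover,

$$\max(r,d+1)<(1-3\delta)\frac nD\le(1-2\delta)p.\tag{10}$$

If $D=r$, then $rp\le n$ and so $r\le t$. Theorem 3 gives $d+1\ge p$, which contradicts (10).

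If $D=d+1$, then (9) and (10) give $e+d<p$, and also $r\le p-2$ for large $n$. Theorem 4 gives

$$n<r+d(p-1)<(d+1)p\le n,$$

again a contradiction. □

The assumption $m\ge2$ is necessary. With one predictor the sum equals $\mathcal C(K_1L,n)$. Iterating (1) then yields a three-term recurrence whose degree is bounded in terms of $K_1$ alone.

## 4. Recurrences in the Predictor Case

For the second formula in (4) we use a different argument. We evaluate the normalizing sum at negative numbers of values, where its reductions contain many different exponential sequences.

**Theorem 6** *Fix $m\ge3$ and $K_2,\dots,K_m\ge2$. For all large $n$, every consecutive recurrence of type $(r,d)$ for $K\mapsto\mathcal C_{NB}(3,K,K_2,\dots,K_m,n)$ satisfies $r(d+1)>n/50$.*

**Proof 6** In this proof $a_h$ and admissibility refer to the predictors $2,\dots,m$ only. Theorem 2 applies with $\mu=m-2\ge1$. Up to a constant factor, the normalizing sum is

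$$Q(K)=\sum_{h_1+h_2+h_3=n}\ \prod_{i=1}^3a_{h_i}\,\mathcal C(K,h_i).\tag{11}$$

Suppose that $r(d+1)\le n/50$, and let $\nu=\min(r,d+1)$. Choose $p$ by (9) with $D=6\nu<0.85\sqrt n$ and $\delta=1/(4m)\le1/12$. Then $p>1.07\sqrt n$, so $p$ is admissible for large $n$. We also have $t\ge6\nu$ and

$$d+3r+1\le\frac{4n}{50\nu}<\frac n{2D}<p-e.\tag{12}$$

*Negative arguments.* For $k\ge0$, formula (6) reads

$$\mathcal C(1-k,h)=\sum_{i=0}^{\min(k,h)}(-1)^i\binom ki\frac{h^{\underline i}}{h^i}.$$

Take $k=(\ell-1)p+s$ with $2\le\ell\le t/2$ and $2\le s\le p$. Let $h=jp$ with $0\le j\le t$. By (7), all terms with $i<k$ have valuation greater than $\ell-k$. The term $i=k$ is present exactly when $j\ge\ell$, and its valuation is $\ell-k$. The theorems of Wilson and Fermat evaluate this term, giving

$$p^{k-\ell}\,\mathcal C(1-k,jp)\equiv\begin{cases}0,&j<\ell,\\[2pt]-\,j^{\underline\ell}\,j^{1-\ell-s}\,(s-1)!,&j\ge\ell,\end{cases}\pmod p.\tag{13}$$

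*Dominant terms.* Put $K=1-k$ in (11) and multiply by $p^V$, where $V=2(k-\ell)+\mu t(p-1)$. Since $e>0$, at most two of the $h_i$ are multiples of $p$. Theorem 2 gives $v(a_{h_1}a_{h_2}a_{h_3})\ge-\mu t(p-1)$, and $\mathcal C(1-k,h)$ is integral when $p\nmid h$. There are three kinds of terms.

- If at most one $h_i$ is a multiple of $p$, the scaled term has valuation at least $k-\ell\ge p$.
- If two are multiples of $p$ and the third exceeds $p$, the valuation is at least $\mu(p-1)-1\ge p-2$, by Theorem 2 applied to the third.
- Otherwise one $h_i$ equals $e$, and the other two are $jp$ and $(t-j)p$.

For $i\ge2$, the number $e^e\mathcal C(K_i,e)$ is a positive integer not exceeding $(eK_i)^e<p^{2e}$. Hence $v(a_e)<2(m-1)e<p/2<p-2$. After division by $3a_e$, the first two kinds of terms therefore still reduce to zero. By (13),

$$\frac{p^VQ(1-k)}{3a_e}\equiv\psi(s)\,(s-1)!^2\sum_{j=\ell}^{t-\ell}\lambda_{\ell,j}\,\xi_j^s\pmod p,\qquad\xi_j=\frac1{j(t-j)}.\tag{14}$$

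Here the constants $\lambda_{\ell,j}=\lambda_{\ell,t-j}\in\mathbb F_p$ are nonzero and independent of $s$. The polynomial $\psi(s)$ is the reduction of $\mathcal C(1-s,e)$. It has degree exactly $e$, with leading coefficient $(-1/e)^e$.

*Reduction of the recurrence.* Put $w_i(x)=\lambda p^{-2i}q_i(1-x)$. Choose $\lambda$ so that these polynomials have integral coefficients and do not all reduce to zero. They do not depend on $\ell$. Define the nonzero polynomial

$$U(s,Y)=\sum_{i=0}^r\bar w_i(s)\,\psi(s+i)\,\big(s(s+1)\cdots(s+i-1)\big)^2\,Y^i.$$

For $2\le s\le p-r$, the arguments $k,\dots,k+r$ share the same $\ell$, and $V$ grows by $2$ at each step. Substituting (14) in the recurrence and dividing by $(s-1)!^2$ gives

$$\sum_{j=\ell}^{t-\ell}\lambda_{\ell,j}\,\xi_j^s\,U(s,\xi_j)=0.$$

The terms $j$ and $t-j$ are equal, and $p$ is odd. Descending induction on $\ell$ therefore shows that $U(s,\xi_\ell)=0$ for all $2\le\ell\le t/2$ and all these $s$. There are $p-r-1$ such values of $s$. By (12) this exceeds $d+e+2r\ge\deg_sU$, so each $U(\cdot,\xi_\ell)$ is the zero polynomial.

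The $\xi_\ell$ are distinct, since

$$\ell(t-\ell)-\ell'(t-\ell')=(\ell-\ell')(t-\ell-\ell')$$

and $t<p$. Thus the leading coefficient of $U$ with respect to $s$ is a nonzero polynomial in $Y$ with at least $\lfloor t/2\rfloor-1\ge3\nu-1$ nonzero roots.

On the other hand, the coefficient of $Y^i$ in $U$ is either zero or has degree between $e+2i$ and $e+2i+d$. The exponents of $Y$ in the leading coefficient therefore lie in an interval of length at most $\min(r,d/2)\le\nu$. So it has at most $\nu$ nonzero roots. Since $3\nu-1>\nu$, this is a contradiction. □

## 5. Using the Bounds

For some data sizes the least degree can be determined exactly, without Proposition 2.

**Theorem 7** *Let $m\ge2$, let all $K_i\ge2$, and let $r\ge1$. Suppose that $p=\lfloor n/r\rfloor$ is a prime greater than $\max(3,2r,K_1,\dots,K_m)$. For any offsets, a recurrence of type $(r,d)$ over $L$ exists if and only if $d\ge p$.*

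**Proof 7** Here $t=r$ and $e<r$. Hence $t+e<p$ and $n<r(p+1)<p(p-1)$, so Theorem 3 gives $d\ge p$. Conversely, $r(p+1)>n$, so Theorem 1 applies when $d\ge p$. □

As an example, take two binary predictors and $n=202$. The least degree of a three-term recurrence over the number of classes is exactly $101$, whichever three offsets are used. For a single multinomial variable, (1) achieves degree $1$.

The bounds also apply to the horizontal generating function $f(u)=\sum_L\mathcal C_{NB}\,n^nu^L$ of [9]. Suppose that

$$\sum_{j=0}^ru^j\,q_j\!\left(u\frac d{du}\right)f(u)$$

is a polynomial, where the $q_j$ have degree at most $d$ and are not all zero. Comparing coefficients gives a recurrence of type $(r,d)$. Under the assumptions of Theorem 5, any such differential equation therefore has $r(d+1)\ge(1-\varepsilon)n$.

## 6. Conclusions

For Naive Bayes models with at least two predictors, each having between $2$ and $\sqrt n$ values, we determined the asymptotic order-degree curve of linear recurrences over the number of classes. Written out densely, every such recurrence has at least $(1-o(1))n$ coefficients, while the formula of Mononen and Myllymäki has $n+2$. For consecutive recurrences over the values of a predictor, we proved a linear lower bound when there are three classes and at least two other fixed non-constant predictors.

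These bounds concern linear recurrences in which $n$ is fixed and one variable changes its number of values. They are not lower bounds for arbitrary algorithms. We leave open the predictor case for other numbers of classes or for $m=2$, and whether the threshold $r(d+1)>n$ over $L$ is exact for all large $n$.
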